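# A Short Proof of the Impossibility Theorem for Clustering in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The impossibility theorem of Koepke and Clarke says that, as the dimension $D$ grows, squared error cost ranks two fixed partitions no better than a coin toss if their noiseless costs differ by $o(\sqrt D)$. We give a self-contained proof that uses no central limit theorem, no eigenvalues and no rank condition. The limit $1/2$ comes from reversing the signs of the summands one at a time. The hypotheses also need correcting: the printed rank condition can never hold, and with its natural repair the theorem is false. We replace it by two regularity conditions and show by examples that neither can be omitted. Both are automatic when the noise is i.i.d. and one of the partitions is the true one. The proof covers every case in which the original argument is valid, and it applies to discrete noise.

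**Key Words:** clustering impossibility, high dimensions, squared error cost, sign reversal

## 1 INTRODUCTION

When a few subjects are measured on very many variables, the noise in the uninformative variables can decide which of two clusterings looks better. Koepke and Clarke [1] made this precise in the model

$$\mathbf Y=\mathbf x+\boldsymbol\varepsilon, \tag{1}$$

where $\mathbf x$ is a deterministic $D\times n$ matrix, $\boldsymbol\varepsilon$ is noise, and the $n$ columns of $\mathbf Y$ are to be clustered. For two distinct partitions $\mathcal P$ and $\mathcal Q$ with the same number of clusters, put

$$\xi_D=\mathrm P\big(\mathsf{cost}(\mathbf Y,\mathcal P)\le \mathsf{cost}(\mathbf Y,\mathcal Q)\big). \tag{2}$$

Their main result, Theorem 3.2 of [1], asserts that $\xi_D\to1/2$ for fixed $n$ when $\mathsf{cost}(\mathbf x,\mathcal P)-\mathsf{cost}(\mathbf x,\mathcal Q)=o(\sqrt D)$. Our purpose is to prove this by elementary means.

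The proof in [1], the only one we know, has four ingredients. These are a spectral analysis of the cost difference matrix, a variance bound derived from it, a variant of the Lindeberg–Feller theorem, and a determinant hypothesis called Condition F. Here we use two observations instead. First, some pair of points shares a cluster in just one of the partitions, and this pair alone forces the cost difference to fluctuate on at least the scale $\sqrt D$. Second, a centered variable and its negative have the same first two moments, so a sum of small independent centered terms is nearly symmetric. A nearly symmetric variable that is seldom close to zero is negative about half the time.

The statement itself requires care. Condition F as printed is never satisfied, so the printed theorem is true vacuously. It is meant to apply to continuous noise [1, Corollary 3.3], but in that generality it is false: one of our examples has $\xi_D\to5/9$. Some change of hypotheses is therefore unavoidable. We keep the signal condition and the conclusion, and we drop Condition F. In its place we ask that the fourth powers of the noise be uniformly integrable and that no single coordinate dominate. Corollary 3.3 below confirms that our proof reaches every case the original argument can establish.

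Several of our devices are borrowed. Writing the cost difference as a sum of quadratic forms in a traceless matrix is from [1], and the projection form of the cost is standard in work on $K$-means, e.g. [2]. Changing one summand at a time is the method of Lindeberg [3], although we substitute the negative of the summand where he substitutes a normal variable. Bounding the mass near a point through $\mathrm E[Wh(W)]$, with $h$ increasing, is the concentration inequality technique of Stein's method [4, Chap. 3]. The variance bound is an instance of Hoeffding's projection idea [5], and our negligibility condition is of the Hájek–Šidák type [6]. Bounds like Theorem 3.1 are usually deduced from the Berry–Esseen theorem, as in work on median bias [7]. That route gives better rates, and the merit of ours is its short proof. For the different question of how $K$-means algorithms behave in high dimensions, see [8].

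Section 2 sets up the model, and Section 3 proves the theorem. Section 4 and the Appendix justify the change of hypotheses and are not used in the proof.

## 2 FORMAL SETTING

Throughout, $n$ is fixed, and $\mathcal P\ne\mathcal Q$ are partitions of $\{1,\dots,n\}$ into $K$ nonempty clusters each. We write $\mathbf Y_d,\mathbf x_d,\boldsymbol\varepsilon_d\in\mathbb R^n$ for the $d$-th rows in (1), viewed as column vectors, and $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1.** *Let $\Pi_{\mathcal P}$ be the orthogonal projection of $\mathbb R^n$ that replaces each entry of a vector by the mean over its cluster. The squared error cost is*

$$\mathsf{cost}(\mathbf Y,\mathcal P)=\sum_{d=1}^D\|\mathbf Y_d-\Pi_{\mathcal P}\mathbf Y_d\|^2 .$$

The $(i,j)$ entry of $\Pi_{\mathcal P}$ is $1/|P|$ if $i$ and $j$ lie in a common cluster $P$, and is $0$ otherwise.

### 2.1 The Cost Difference

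Let $\mathbf B=[b_{ij}]=\Pi_{\mathcal Q}-\Pi_{\mathcal P}$. (The matrix in [1] is half of this, which affects none of the statements.) Then

$$\mathsf{cost}(\mathbf Y,\mathcal P)-\mathsf{cost}(\mathbf Y,\mathcal Q)=\sum_{d=1}^D\mathbf Y_d^T\mathbf B\mathbf Y_d=\sum_{d=1}^D\mathbf x_d^T\mathbf B\mathbf x_d+\sum_{d=1}^DT_d, \tag{3}$$

where

$$T_d=2(\mathbf B\mathbf x_d)^T\boldsymbol\varepsilon_d+\boldsymbol\varepsilon_d^T\mathbf B\boldsymbol\varepsilon_d. \tag{4}$$

Note that $|\mathbf y^T\mathbf B\mathbf y|\le\|\mathbf y\|^2$, since $\mathbf y^T\mathbf B\mathbf y$ is a difference of two numbers in $[0,\|\mathbf y\|^2]$.

### 2.2 The Noise

We use the noise class of [1], making explicit the independence used there.

**Definition 2.2.** *The noise variables $\varepsilon_{di}$ are independent, and the law of $\varepsilon_{di}$ depends only on $d$. They satisfy $\mathrm E\,\varepsilon_{di}=0$ and $0<L\le \mathrm E\,\varepsilon_{di}^4\le U<\infty$ for constants $L$ and $U$.*

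Write

$$\sigma_d^2=\mathrm E\,\varepsilon_{d1}^2,\qquad \tau_d^2=\mathrm E\,T_d^2,\qquad w_d=1+\|\mathbf B\mathbf x_d\|,\qquad R_d=1+\|\boldsymbol\varepsilon_d\|^2 .$$

**Theorem 2.3.** *For every $d$:*

A. $\mathrm E\,T_d=0$.

B. $|T_d|\le w_dR_d$.

C. $\tau_d\ge 2\sigma_d^2/n$.

*Proof.* Both projections have trace $K$, so $\mathrm E\,T_d=\sigma_d^2\operatorname{trace}\mathbf B=0$. Part B follows from (4) and $2\|\boldsymbol\varepsilon_d\|\le R_d$.

For C, choose $i\ne j$ that share a cluster in exactly one of the two partitions, so that $|b_{ij}|\ge1/n$. Multiply (4) by $\varepsilon_{di}\varepsilon_{dj}$ and take expectations. Every monomial in which some index occurs just once has mean zero, which leaves $\mathrm E[T_d\varepsilon_{di}\varepsilon_{dj}]=2b_{ij}\sigma_d^4$. By Cauchy–Schwarz, this is at most $\tau_d\sigma_d^2$ in absolute value. □

## 3 THE IMPOSSIBILITY THEOREM FOR SQUARED ERROR COST

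By (3), $\xi_D$ is the probability that a shifted sum of independent centered variables is nonpositive. We bound its distance from $1/2$ directly, without finding a limiting distribution.

### 3.1 Asymptotic Behavior of the Sign

Let $\psi(x)=x^2\min(1,|x|)$.

**Theorem 3.1.** *Let $W=X_1+\dots+X_D$ be a sum of independent mean zero variables with $\mathrm E\,W^2=t^2$, where $1\le t<\infty$. Put $\lambda=\sum_d\mathrm E\,\psi(X_d)$. Then for every real $\mu$,*

$$\big|2\,\mathrm P(\mu+W\le0)-1\big|\le|\mu|+\frac1t+3\lambda .$$

*Proof.* Let $V=\mu+W$ and $h=\tanh$, so that $0<h'=1-h^2\le1$, $|h''|\le1$ and $|h'''|\le2$. The function $1-2\cdot\mathbf 1_{\{u\le0\}}$ differs from $h(u)$ by $1-|h(u)|\le h'(u)$. Since also $|h(V)-h(W)|\le|\mu|$,

$$\big|2\,\mathrm P(V\le0)-1\big|\le|\mu|+|\mathrm E\,h(W)|+\mathrm E\,h'(V). \tag{5}$$

*The sum is nearly symmetric.* Pass from $-W$ to $W$ by reversing one sign at a time. With $A_d=\sum_{k<d}X_k-\sum_{k>d}X_k$,

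$$2h(W)=h(W)-h(-W)=\sum_d\big[h(A_d+X_d)-h(A_d-X_d)\big].$$

Taylor's formula, to first order for $|x|>1$ and to second order for $|x|\le1$, gives

$$|h(u+x)-h(u-x)-2xh'(u)|\le\psi(x),$$

because the quadratic terms cancel. By independence, $\mathrm E[X_dh'(A_d)]=0$. Hence $|\mathrm E\,h(W)|\le\lambda/2$.

*Near ties are rare.* Let $V_d=V-X_d$, which is independent of $X_d$. The mean value theorem and two uses of $|h'(u+x)-h'(u)|\le\min(1,|x|)$ give

$$\begin{aligned}
\mathrm E[X_dh(V)]&=\mathrm E\big[X_d\,(h(V)-h(V_d))\big]\\
&\ge \mathrm E X_d^2\;\mathrm E\,h'(V_d)-\mathrm E\,\psi(X_d)\\
&\ge \mathrm E X_d^2\;\mathrm E\,h'(V)-2\,\mathrm E\,\psi(X_d).
\end{aligned}$$

The last step also uses $\mathrm E X_d^2\;\mathrm E\min(1,|X_d|)\le\mathrm E\,\psi(X_d)$, which holds because two nondecreasing functions of $|X_d|$ have nonnegative covariance. Summing over $d$,

$$t^2\,\mathrm E\,h'(V)-2\lambda\le\mathrm E[Wh(V)]\le\mathrm E|W|\le t .$$

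Thus $\mathrm E\,h'(V)\le1/t+2\lambda$, and (5) gives the result. □

The following two conditions take the place of Condition F.

**Condition UI:** The variables $\varepsilon_{d1}^4$, $d\ge1$, are uniformly integrable.

**Condition N:** $\max_{d\le D}w_d^2\,\big/\sum_{d\le D}w_d^2\to0$ as $D\to\infty$.

Condition UI holds for i.i.d. noise, and also whenever some moment of order above four is bounded. Condition N holds whenever $\max_{d\le D}\|\mathbf B\mathbf x_d\|^2=o(D)$, and so for every bounded signal.

**Theorem 3.2.** *Let the noise be as in Definition 2.2, and assume Conditions UI and N. If*

$$\frac1{\sqrt D}\sum_{d=1}^D\mathbf x_d^T\mathbf B\mathbf x_d\to0, \tag{6}$$

*then $\xi_D\to1/2$ as $D\to\infty$.*

No density is assumed. The theorem therefore covers discrete noise, a case conjectured but not proved in [1].

*Proof.* By Condition UI there is an $M$ with $\mathrm E[\varepsilon_{d1}^4;\,|\varepsilon_{d1}|>M]\le L/2$ for all $d$, and then $M^2\sigma_d^2\ge L/2$. So $\sigma_d$ is bounded away from zero, and by Theorem 2.3C so is $\tau_d$. The triangle inequality in $L^2$, applied to (4), gives $2\sigma_d\|\mathbf B\mathbf x_d\|\le\tau_d+n\sqrt U$. Consequently $\tau_d\ge cw_d$ for a constant $c>0$, and

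$$s_D^2:=\sum_{d\le D}\tau_d^2\ \ge\ c^2\sum_{d\le D}w_d^2\ \ge\ c^2D. \tag{7}$$

Fix $t\ge1$, and apply Theorem 3.1 with

$$X_d=\frac{t\,T_d}{s_D},\qquad \mu=\frac t{s_D}\sum_{d\le D}\mathbf x_d^T\mathbf B\mathbf x_d .$$

By (3), $\xi_D=\mathrm P(\mu+W\le0)$. By (6) and (7), $\mu\to0$. By Condition N and (7), $\kappa:=t\max_{d\le D}w_d/s_D\to0$. Theorem 2.3B and (7) give, for every $r>0$,

$$\lambda\le\frac{t^2}{c^2}\sup_d\mathrm E\big[R_d^2\min(1,\kappa R_d)\big]\le\frac{t^2}{c^2}\Big(\kappa r^3+\sup_d\mathrm E[R_d^2;\,R_d>r]\Big).$$

The variables $R_d^2\le(n+1)(1+\sum_i\varepsilon_{di}^4)$ are uniformly integrable, so letting $D\to\infty$ and then $r\to\infty$ shows that $\lambda\to0$. Therefore $\limsup_D|2\xi_D-1|\le1/t$, and $t$ is arbitrary. □

The argument in [1] relies on two properties of the $T_d$: a uniform lower bound on their variances, and Lindeberg's condition. These suffice for our proof as well.

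**Corollary 3.3.** *Theorem 3.2 remains true if Conditions UI and N are replaced by $\inf_d\tau_d>0$ and*

$$\ell_D(\eta):=s_D^{-2}\sum_{d\le D}\mathrm E[T_d^2;\,|T_d|>\eta s_D]\to0\quad\text{for every }\eta>0 .$$

*Proof.* Take $X_d$ and $\mu$ as above. Then $\mu\to0$ because $s_D\ge\sqrt D\inf_d\tau_d$, and $\lambda\to0$ because $\lambda\le t^3\eta+t^2\ell_D(\eta)$ for every $\eta>0$. □

### 3.2 Sparse Signals and True Partitions

In the two settings of most practical interest, Condition N need not be assumed.

**Corollary 3.4.** *Under Condition UI, and in particular for i.i.d. noise, $\xi_D\to1/2$ in each of the following cases.*

A. *$\sum_{d\le D}\|\mathbf x_d\|^2=o(\sqrt D)$, as when only finitely many coordinates are informative.*

B. *Each $\mathbf x_d$ is constant on the clusters of $\mathcal P$, and (6) holds.*

*Proof.* In case A, (6) follows from $|\mathbf x_d^T\mathbf B\mathbf x_d|\le\|\mathbf x_d\|^2$, and we have $\|\mathbf B\mathbf x_d\|\le2\|\mathbf x_d\|$. In case B, $\mathbf B\mathbf x_d=-(\mathbf I-\Pi_{\mathcal Q})\mathbf x_d$, so $\|\mathbf B\mathbf x_d\|^2=-\mathbf x_d^T\mathbf B\mathbf x_d$. In both cases $\sum_{d\le D}\|\mathbf B\mathbf x_d\|^2=o(\sqrt D)$, which gives Condition N. □

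## 4 THE ROLE OF THE HYPOTHESES

### 4.1 Condition F

Condition F of [1] asks that a certain $n^2\times n^2$ determinant be bounded away from zero. Each row of the matrix lists the products $(x_{di}+e_i)(x_{dj}+e_j)$, $1\le i,j\le n$, at a noise value $\mathbf e$ taken from a neighborhood of positive probability. The columns indexed by $(1,2)$ and $(2,1)$ coincide, so the determinant is always zero.

The natural repair is to keep only the products with $i\le j$, and correspondingly fewer rows. These products are linearly independent functions on every open set. The repaired condition therefore holds for each $d$ whenever the noise has a density that is continuous and positive on some interval.

Both examples below have such noise and satisfy Definition 2.2 and (6), so they refute the repaired statement. The gaps in [1] concern uniformity in $d$. Moment bounds obtained for each $d$ are used as uniform bounds, and its Appendix A.3 passes from convergence for each $d$ to convergence of a maximum over $d\le D$.

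### 4.2 Two Examples

**Theorem 4.1.** *Neither condition can be omitted from Theorem 3.2.*

A. *There is an example with i.i.d. centered exponential noise, so that Condition UI holds, in which $\mathbf x_d^T\mathbf B\mathbf x_d=0$ for all $d$ and $\xi_D\to5/9$.*

B. *There is an example with $\mathbf x=0$, so that Condition N holds, in which $\limsup_D\xi_D>1/2$. Its noise has smooth positive densities, bounded fourth moments, and variances at least one.*

*Proof.* The constructions are given in the Appendix. □

## References

[1] Koepke HA, Clarke BS. On the limits of clustering in high dimensions via cost functions. Manuscript dated September 29, 2010. All numbering and comments refer to this version.

[2] Ding C, He X. K-means clustering via principal component analysis. *Proceedings of the 21st International Conference on Machine Learning*, 2004.

[3] Lindeberg JW. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 1922; **15**:211–225.

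[4] Chen LHY, Goldstein L, Shao QM. *Normal Approximation by Stein's Method*. Springer, 2011.

[5] Hoeffding W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 1948; **19**:293–325.

[6] Hájek J, Šidák Z. *Theory of Rank Tests*. Academic Press, 1967.

[7] Kuchibhotla AK. Median bias of M-estimators. arXiv:2106.00164, 2021.

[8] Lederman RR, Silva-Sánchez D, Chen Z, Mordant G, Balanov A, Bendory T. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

## A APPENDIX: THE EXAMPLES

Write $S_D$ for the cost difference (3), so that $\xi_D=\mathrm P(S_D\le0)$.

### A.1 Proof of Theorem 4.1A

Take $n=3$, $\mathcal P=\{\{1,2\},\{3\}\}$ and $\mathcal Q=\{\{1,3\},\{2\}\}$. Then

$$\mathbf y^T\mathbf B\mathbf y=\tfrac12(y_1-y_2)^2-\tfrac12(y_1-y_3)^2=\tfrac12(y_3-y_2)(2y_1-y_2-y_3).$$

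Let $\mathbf x_d=d!\,(0,-1,1)^T$ and $\varepsilon_{di}=e_{di}-1$, where the $e_{di}$ are i.i.d. standard exponential. Then $\mathbf x_d^T\mathbf B\mathbf x_d=0$, and

$$T_d=d!\,H_d+\boldsymbol\varepsilon_d^T\mathbf B\boldsymbol\varepsilon_d,\qquad H_d=2e_{d1}-e_{d2}-e_{d3}.$$

Since $D+\sum_{d<D}d!=o(D!)$, we have $S_D/D!-H_D\to0$ in $L^2$. The $H_d$ share one continuous law, so

$$\xi_D\to\mathrm P(2e_{11}\le e_{12}+e_{13})=1-\big(\mathrm E\exp(-e_{12}/2)\big)^2=1-\tfrac49=\tfrac59 .\qquad\square$$

### A.2 Proof of Theorem 4.1B

Take $n=4$, $\mathbf x=0$, $\mathcal P=\{\{1,2\},\{3,4\}\}$ and $\mathcal Q=\{\{1\},\{2,3,4\}\}$. The diagonal of $\mathbf B$ is $(\frac12,-\frac16,-\frac16,-\frac16)$. Let $m_d$ be the least factorial that is at least $d$. For a constant $a>0$, set

$$\varepsilon_{di}=g_{di}+a\,m_d^{1/4}J_{di}.$$

Here all variables are independent, $g_{di}$ is standard normal, and $J_{di}$ equals $\pm1$ with probability $1/(10m_d)$ each and is otherwise $0$. The noise has a smooth positive density, mean zero and variance at least one. Also, $3\le\mathrm E\,\varepsilon_{di}^4\le3+6a^2/5+a^4/5$.

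Let $D=k!$ with $k\to\infty$. The coordinates $d\le(k-1)!$ contribute to $S_D/\sqrt D$ a centered variable of variance $O(1/k)$. Each remaining coordinate contributes

$$D^{-1/2}\,\mathbf g_d^T\mathbf B\mathbf g_d+2aD^{-1/4}\,\mathbf g_d^T\mathbf B\mathbf J_d+a^2\,\mathbf J_d^T\mathbf B\mathbf J_d .$$

By the central limit theorem for i.i.d. variables, the sum of the first terms converges in law to a nondegenerate centered normal variable $G$, whose law does not depend on $a$. The sum of the second terms is centered with variance $O(D^{-1/2})$.

With probability $1-O(1/D)$, none of the remaining $\mathbf J_d$ has more than one nonzero entry, and then only the diagonal of $\mathbf B$ enters the third terms. These terms are independent of the first terms, so the Poisson limit of the binomial distribution gives

$$S_D/\sqrt D\ \Rightarrow\ G+a^2\big(N_1/2-N_2/6\big).$$

Here $G,N_1,N_2$ are independent, and $N_1,N_2$ are Poisson with means $1/5$ and $3/5$. The limit law is continuous. Keeping only the events $\{N_1=N_2=0\}$ and $\{N_1=0,\,N_2\ge1\}$, we obtain

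$$\lim_{k\to\infty}\xi_{k!}\ \ge\ \tfrac12e^{-4/5}+e^{-1/5}\big(1-e^{-3/5}\big)\,\mathrm P(G\le a^2/6).$$

As $a\to\infty$, the right side tends to $e^{-1/5}-\frac12e^{-4/5}>0.59$. Any sufficiently large fixed $a$ therefore gives the required example. □
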